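# LOCAL CONCENTRATION AND INSTANCE-OPTIMAL CERTIFICATES FOR GIBBS DISTRIBUTIONS UNDER GAUSSIAN SCORE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a Gibbs distribution computed from noisy scores depends on the unknown true scores. We show that it can nevertheless be certified from the data at nearly its actual size. For Gaussian errors with known covariance, our main result bounds the Kullback–Leibler (KL) error, in both directions, by the curvature of the log-partition function near the *observed* scores. For failure probability $\delta$, it suffices to inspect a ball of radius $O(\sqrt{\log(1/\delta)})$ in standardized coordinates, although in dimension $d$ the true scores lie at distance about $\sqrt d$. The underlying exponential inequality holds for every convex function, and the Gamma-$1/2$ law is a limiting equality case.

For Gibbs distributions the certificate is optimal on each instance, up to a universal factor in sample size. If $\delta\le1/8$, then with probability $1-\delta$ it is at most the true $(1-\delta)$-quantile of the forward KL error at that many times fewer samples, provided this quantile is at most one. No valid certificate can reduce the factor below four. A closed-form version loses a further factor $O(\log(1/\delta))$. We also give a local lower bound for all estimators, a subsampling certificate for unknown symmetric or third-moment-regular noise, and guarantees for planning with known stochastic transitions.

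## 1 INTRODUCTION

Softmax policies are built from estimated scores, so their users need to know how far the fitted policy is from the intended one. Anonymous (2027) gave a sharp worst-case exponential-moment bound for this error under Gaussian noise. Its scale is the largest variance of a score difference, which can be set by two alternatives that the policy almost never chooses. In their language-model experiments the resulting certificate is 15–27 times the empirical quantile, and in one planning experiment the ratio exceeds 700. They propose instance-adaptive finite-sample guarantees as the next step. We ask for the strongest form of such a guarantee: *Can one noisy score vector certify the error that its own instance actually has?*

The obstacle is selection. Among many alternatives, some receive large positive errors, and the fitted policy favors exactly those. The KL error is a supremum of a Gaussian process, so one expects a certificate to need a union bound, a chaining argument, or fresh perturbations as large as the noise.

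We show that none of these is needed. If the fitted policy responds little to score perturbations of a few standard deviations *in total Euclidean length*, then it is unlikely to be far from the population policy. The proof moves every misleading observation a short distance, injectively, to a region of much larger Gaussian mass. Our contributions are:

- We prove an exponential inequality for convex functions of a Gaussian vector whose only curvature condition is imposed near the realized point. It gives upper and lower bounds on the realized error.
- For known covariance, we derive a Gibbs certificate that is valid at every temperature. When the benchmark KL quantile is at most one, it is instance optimal up to a universal factor in sample size.
- We show that this factor is at least four for every certificate. We also show that, for KL targets at most $1/4$, no estimator locally improves on the plug-in policy by more than constant factors.
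- We treat unknown noise laws under symmetry or a one-dimensional moment condition, planning with known stochastic transitions, and unregularized maximization.

## 2 Problem setup: Gibbs error and observed curvature

Fix finitely many alternatives with scores $r_i$, reference probabilities $q_i>0$, and a temperature $\tau>0$. The observed scores are $r_i+\xi_i$, where $\xi_i=\langle a_i,G\rangle$ and $G\sim N(0,I_d)$. The features $a_i$ factor the covariance and are known, except in Section 5.2. The population and fitted policies are

$$p_i\propto q_ie^{r_i/\tau},\qquad \widehat p_i\propto q_ie^{(r_i+\xi_i)/\tau}.$$

Put $y_i=(a_i-\sum_jp_ja_j)/\tau$ and define

$$h(g)=\log\sum\nolimits_ip_ie^{\langle y_i,g\rangle},\qquad p_i^g=p_ie^{\langle y_i,g\rangle-h(g)},\qquad J(g)=\langle g,\nabla h(g)\rangle.\tag{1}$$

Then $\widehat p=p^G$, and substitution gives

$$h(G)=D(p\|\widehat p),\qquad J(G)=D(p\|\widehat p)+D(\widehat p\|p).\tag{2}$$

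Thus $\tau h(G)$ is the adaptation remainder of Anonymous (2027), while $\tau(J-h)$ is the regularized value lost by using $\widehat p$.

More generally, call any convex $h:\mathbb R^d\to[0,\infty)$ with $h(0)=0$ a *remainder*. Every finite convex function gives one after a tangent at the origin is subtracted. Convexity implies $0\le h\le J$, and $h(sg)\ge sh(g)$ for $s\ge1$. With $|\cdot|$ the Euclidean norm, define

$$H(g)=\nabla^2h(g),\qquad T(g)=\operatorname{tr}H(g),\qquad \Lambda_\rho(g)=\sup_{|v|<\rho}\|H(g+v)\|_{\rm op}.\tag{3}$$

We set $\Lambda_\rho(g)=\infty$ if $h$ is not $C^2$ on this ball. An omitted argument means evaluation at $G$.

The quantities in (3) are observable even though $G$ and $p$ are not. Indeed, $H(G+v)$ is the covariance of $a_i/\tau$ under weights proportional to $\widehat p_ie^{\langle a_i,v\rangle/\tau}$.

Our benchmark is the true error quantile at $K$ times the noise,

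$$Q_\delta(K)=\inf\{t\ge0:\mathbb P\{h(KG)>t\}\le\delta\}.\tag{4}$$

For sample means, multiplying the noise by $K$ is the same as dividing the sample size by $K^2$.

## 3 From worst-case curvature to local concentration

### 3.1 The diameter certificate as a baseline

Let $\Delta=\max_{i,j}|a_i-a_j|$. The certificate of Anonymous (2027) implies that, with probability at least $1-e^{-x}$,

$$D(p\|\widehat p)\le\frac{\Delta^2}{4\tau^2}(1+\sqrt x+x).$$

This bound does not use the scores. For two alternatives separated by many standard errors, it diverges as $\tau\downarrow0$ while the true quantile tends to zero.

### 3.2 Stein's identity and the localization challenge

Gaussian integration by parts gives $\mathbb EJ=\mathbb ET$ (Stein, 1981), which suggests using $T$ as a certificate. That fails. For two tied alternatives and $\tau\downarrow0$, the fitted policy becomes deterministic, so $T\to0$ while $D(p\|\widehat p)\to\infty$ almost surely.

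One could instead maximize the curvature over a confidence ball for the true scores, but its radius is of order $\sqrt d$. Take $k$ independent unit errors and one alternative that leads by $\mu$. At low temperature the error is negligible once $\mu\gg\sqrt{\log k}$, whereas the ball contains a tie until $\mu$ is of order $\sqrt k$. A useful curvature certificate must therefore inspect a region that usually excludes the truth.

### 3.3 Main result: a local exponential inequality

**Theorem 3.1** (Local Gaussian concentration)**.** *Let $h$ be any remainder. Fix $\lambda>0$, $0<\rho\le\infty$ and $0<\kappa<1$. Then*

$$\mathbb E\left[\mathbf 1\{\Lambda_\rho\le\lambda\}\,\det\!\Big(I-\frac\kappa\lambda H\Big)\exp\min\Big\{\frac\kappa\lambda(J-\kappa h),\ \frac{\kappa(1-\kappa)\rho^2}2\Big\}\right]\le1.\tag{5}$$

The determinant uses only the Hessian at the observation. Outside the ball, $h$ may be nonsmooth and arbitrarily curved.

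**Corollary 3.2** (Upper and lower deviations)**.** *Fix also $x>0$, and put*

$$U_+=\frac T{(1-\kappa)^2}+\frac{\lambda x}{\kappa(1-\kappa)},\qquad U_-=\frac T{(1+\kappa)^2}-\frac{\lambda x}{\kappa(1+\kappa)}.$$

*Then*

$$\mathbb P\{\Lambda_\rho\le\lambda,\ U_+\le\lambda\rho^2/2,\ J\notin[U_-,U_+]\}\le2e^{-x}.\tag{6}$$

The first two conditions in (6) can be checked from the data. For a target $\epsilon$ and $\kappa\le1/2$, take $\lambda=\kappa^2\epsilon/x$ and $\rho=\sqrt{2x}/\kappa$. Passing the checks then certifies $J=T+O(\kappa\epsilon)$.

To remove the tuning parameters, define

$$R_x=8\max\{T,\ x\Lambda_{4\sqrt x}\}.\tag{7}$$

For Gibbs models we also use a closed form:

$$\overline R_x=8x\sum\nolimits_i\widehat p_i\,s_i^2e^{4\sqrt x\,s_i},\qquad s_i=\frac1\tau\Big|a_i-\sum\nolimits_j\widehat p_ja_j\Big|.\tag{8}$$

Here $\tau s_i$ is the standard error of score $i$ relative to the policy average, with the weights $\widehat p$ held fixed.

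**Theorem 3.3** (Instance-optimal certificates)**.**

*(a) For every remainder and all fixed $x,\epsilon>0$,*

$$\mathbb P\{h>2R_x\}\le2e^{-x},\qquad \mathbb P\{R_x\le\epsilon<J\}\le e^{-x}.\tag{9}$$

*For Gibbs models and $x\ge1$ we have $R_x\le\overline R_x$, so (9) also holds for $\overline R_x$.*

*(b) For every Gibbs model, $0<\delta\le1/8$ and $x=\log(2/\delta)$,*

$$\mathbb P\{2R_x>Q_\delta(46)\}\le\delta,\qquad \mathbb P\{2\overline R_x>Q_\delta(136\sqrt x)\}\le\delta,\tag{10}$$

*each provided that the quantile appearing in it is at most one.*

The first bound in (9) is a confidence radius for the forward KL. The second certifies both directions at a prescribed target. By (10), the radius $2R_x$ competes with an oracle that knows the true scores and has a constant fraction of the samples. Formula (8) replaces the largest variance by an average under the fitted policy, with no term for the number of alternatives.

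**Sharpness.** The exponential inequality is attained in a limit, and some change of noise level in (10) is unavoidable.

**Proposition 3.4** (Two extremal binary models)**.**

*(a) For two equally weighted alternatives, $\lambda=\Delta^2/(4\tau^2)$ and $\rho=\infty$, the left side of (5) tends to one as $\Delta/\tau\downarrow0$, for every $\kappa$.*

*(b) Fix $0<\delta<1/2$, $0<K<2$ and $A<\infty$. No certificate $R$, even one that is randomized and knows the covariance and temperature, satisfies both $\mathbb P\{D(p\|\widehat p)>R\}\le\delta$ and $\mathbb P\{R>A\,Q_\delta(K)\}\le\delta$ over all two-alternative models. This remains true if the second bound is required only when $Q_\delta(K)\le1$.*

The limit in (a) is the Gamma-$1/2$ moment-generating-function identity. Part (b) shows that certifying a small error can require four times as many samples as attaining it.

## 4 Why a bounded neighborhood is enough

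Details are in Section A. The proof has three ingredients.

**A local bound on the gradient.** The vector $u=\nabla h(g)$ is the unknown displacement of the policy's mean feature. If the curvature near $g$ is small, a long gradient would force $h$ below zero within the ball. Nonnegativity therefore bounds $|u|$ in terms of $h(g)$.

**An injective descent step.** Let $\Pi_\rho$ be projection onto the closed ball of radius $\rho$, and define

$$\Psi(g)=g-\kappa\,\Pi_\rho\big(\nabla h(g)/\lambda\big).\tag{11}$$

Two points with the same image must be close, because the step is short. If both pass the curvature check, the displacement is a contraction between them, so they coincide. This is why the many regions in which the data can mislead need no union bound: their images are disjoint.

**A gain in Gaussian mass.** The step raises the log-density by about $\kappa J/\lambda$ and lowers the log-volume by about $\kappa T/\lambda$. When the error greatly exceeds the observed trace, the first effect dominates. The image has probability at most one, so the set of such observations is exponentially small.

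## 5 Consequences and extensions for decision making

### 5.1 Instance-wise sample complexity

Let $\xi\sim N(0,\Sigma_0/n)$. Define $n_*(\epsilon,\delta)$ as the infimum of the real $n>0$ for which $\mathbb P\{D(p\|\widehat p)>\epsilon\}\le\delta$.

**Corollary 5.1** (Certification and estimation have the same order of cost)**.** *Consider any Gibbs model, with $0<\epsilon\le1/4$, $0<\delta\le1/8$ and $x=\log(2/\delta)$.*

*(a) If $n>46^2n_*$, then $2R_x\le\epsilon$ with probability at least $1-\delta$.*

*(b) Let $n<n_*/2500$. Draw true scores $r'\sim N(r,\Sigma_0/(16n))$, with Gibbs distribution $p'$. Every estimator $\widetilde p$ based on $r'+\xi$, even one that knows $r$, satisfies*

$$\mathbb P\big\{\min\{D(p'\|\widetilde p),D(\widetilde p\|p')\}>\epsilon\big\}>\delta/4.$$

The perturbation in (b) is only a quarter of the sampling noise, so the lower bound is local to the instance.

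### 5.2 Unknown covariance and non-Gaussian scores

When the noise law is unknown, second differences can replace the Hessian. Let $V:\mathbb R^k\to\mathbb R$ be convex, for example $V(r)=\log\sum_iq_ie^{r_i/\tau}$. Let $Y_1,\dots,Y_n$ be i.i.d. with mean $r$, with $n$ even, and put $\xi=\overline Y-r$. In this subsection

$$h(z)=V(r+z)-V(r)-\langle\nabla V(r),z\rangle,\qquad S(z)=h(z)+h(-z),$$

with measurably chosen subgradients if needed. For Gibbs models, $S(\xi)=\log\sum_ip_i^2/\widehat p_i$ is the Rényi divergence of order two.

Split the sample into two equal halves. For each half $I$, independently draw $b$ uniformly random nonempty subsets $N$ of the other half, and form $w=\overline Y_I-\overline Y_N$. Maximizing over these $2b$ vectors, set

$$\widetilde R=\max_w\Big\{\tfrac12V(\overline Y+4w)+\tfrac12V(\overline Y-4w)-V(\overline Y)\Big\}.\tag{12}$$

**Theorem 5.2** (Unknown noise law)**.** *There is a universal constant $C$ with the following property. Let $0<\delta\le1/8$, and assume one of the following:*

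1. *$Y_1-r$ is symmetric, $b=\lceil4/\delta\rceil$, and $n\ge C\log(1/\delta)$.*
2. *For some $\beta\ge1$, every $Z=\langle u,Y_1-r\rangle$ satisfies $\mathbb E|Z|^3\le\beta(\mathbb EZ^2)^{3/2}<\infty$, with $b=\lceil(8/\delta)^3\rceil$ and $n\ge C\beta^2\log(1/\delta)$.*

*Let $\widetilde Q$ be the $(1-\delta/C)$-quantile of $S(C\xi)$. Then*

$$\mathbb P\{\max(J(\xi),S(\xi))>\widetilde R\}\le\delta,\qquad \mathbb P\{\widetilde R>\widetilde Q\}\le\delta.\tag{13}$$

The required s/ample size does not depend on the number of alternatives, and the error need not be small. For symmetric noise the benchmark can be expressed through the forward KL, since $S(z)\le\max\{h(2z),h(-2z)\}$.

### 5.3 Planning with stochastic transitions

Consider a finite-horizon entropy-regularized MDP with finite state and action spaces, known stochastic transitions, and Gaussian reward errors. Let $P_*$ and $\widehat P$ be the population and fitted trajectory laws. These need not be Gibbs tilts of one another, which is why the concentration result of Anonymous (2027) is stated for deterministic dynamics.

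The soft value $V$ at the initial state is still smooth and convex in the rewards. The regularized suboptimality of a policy with trajectory law $P$ equals $\tau D(P\|P_*)$ (Anonymous, 2027, Section B.9). Apply this identity under both reward vectors. The remainder of $V/\tau$ then satisfies

$$h=D(P_*\|\widehat P),\qquad J=D(P_*\|\widehat P)+D(\widehat P\|P_*).$$

Theorems 3.1 and 3.3(a) therefore certify both trajectory divergences. Theorem 5.2 also applies, including its optimality statement, at the cost of $4b+1$ soft Bellman solves.

### 5.4 Unregularized and nonconvex maximization

An optimal value is convex in the scores even when the optimization problem is not convex. Suppose $Y=m_*+G$, where $m_*$ lies in an arbitrary compact set $M\subset\mathbb R^d$. The log-likelihood ratio

$$h(G)=\tfrac12|Y-m_*|^2-\tfrac12\min_{m\in M}|Y-m|^2$$

is a remainder. Where it is $C^2$, its Hessian is the Jacobian of the fitted mean, and $T$ is the usual degrees of freedom. Thus (9) bounds the log-likelihood ratio by $16\max\{T,x\Lambda_{4\sqrt x}\}$, whatever the global complexity of $M$.

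## 6 Related work

**Second-order Gaussian concentration.** Adamczak & Wolff (2015), Götze & Sambale (2020) and Anonymous (2027) use derivative bounds that hold globally or on average under the true law. Bellec & Zhang (2021) study the fluctuations of Stein's identity, and Chen et al. (2026) prove sharp inequalities for the Gaussian divergence, of which $J-T$ is an example. Chu & Raginsky (2026) bound expected soft maxima of Gaussian processes.

Exponential bounds from contractive or monotone shifts go back to Ramer (1974); Üstünel & Zakai (2000) develop them, together with localized change-of-variables formulas. We use that method. Our addition is the truncated step (11), combined with the elimination of the unknown gradient by nonnegativity. These make the curvature hypothesis observable within a dimension-free radius.

**Data-dependent risk bounds.** Local Rademacher complexities (Bartlett et al., 2005; Koltchinskii, 2006) and localized PAC-Bayes bounds (Catoni, 2007) also adapt to the instance. Koltchinskii's two-sided comparison of empirical and population complexities, for bounded losses, is the closest precedent for Theorem 5.2. That theorem allows unbounded scores and compares the certificate with a quantile of the error itself. Its proof uses sample splitting, as in Mak et al. (1999), and the subsample argument of Hartigan (1969). It also uses a functional form of the overlap property of Macbeath regions (Ewald et al., 1970). Theorem 3.3 differs from Rademacher bounds in that it never evaluates a perturbation of the full size of the noise.

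**Inference after selection.** Gutmann & Maymin (1987) and Hung & Fithian (2019) show that an observed winner can be verified without a multiplicity correction. Theorem 3.3(a) recovers this phenomenon, with a larger constant, when $h$ is piecewise linear. It extends it to soft decisions and to quantitative errors. Testing stability near the observed data also underlies the propose–test–release method of Dwork & Lei (2009).

## 7 Discussion and conclusion

Under Gaussian noise with known covariance, the error of a Gibbs policy can be certified from its response to short perturbations of the observed scores. When the benchmark KL quantile is at most one, this costs only a universal factor in sample size on each instance. That factor is at least four and at most $46^2$, and we have not tried to close the gap. Computing $\Lambda_\rho$ is a nonconvex problem, while the closed form (8) has a weaker guarantee in $\delta$. The results are analytic, and their numerical size in applications remains to be studied.

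## A Proof of Theorem 3.1

Write $\gamma$ for standard Gaussian measure and $\varphi$ for its density. The set $E=\{g:\Lambda_\rho(g)\le\lambda\}$ is closed. For $g\in E$, put $u=\nabla h(g)$ and $t=\min\{|u|/\lambda,\rho\}$. Then $\Psi$ takes a step of length $\kappa t$ in direction $-u$.

### A.1 The gradient and the descent map

**Lemma A.1** (Gradient bound)**.** *On $E$,*

$$t|u|\le2h(g),\qquad (1-2\kappa)h(g)\le h(\Psi(g))\le h(g).\tag{14}$$

*Interpretation.* The first inequality removes the unobservable gradient. The second will let us treat all error scales at once.

*Proof.* The case $u=0$ is immediate. Otherwise, for $0\le s\le t$, convexity and the Hessian bound give

$$h(g)-s|u|\le h(g-su/|u|)\le h(g)-s|u|+\lambda s^2/2\le h(g)-s|u|/2.$$

Take $s=t$ and use $h\ge0$ to obtain the first claim. Taking $s=\kappa t$ then gives the second. □

**Lemma A.2** (Transport of Gaussian mass)**.** *Let $F$ be the integrand in (5). For every Borel set $A\subset E$,*

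$$\int_AF\,d\gamma\le\gamma(\Psi(A)).\tag{15}$$

*Interpretation.* The integrand is a lower bound on the factor by which the descent map multiplies Gaussian mass.

*Proof.* **Injectivity.** Suppose $g,g'\in E$ and $\Psi(g)=\Psi(g')$. Then $|g-g'|\le2\kappa\rho$, so the open balls of radius $\rho$ about these points cover the segment between them. The Hessian has norm at most $\lambda$ on this segment. Since projection is 1-Lipschitz,

$$|g-g'|\le\frac\kappa\lambda|\nabla h(g)-\nabla h(g')|\le\kappa|g-g'|.$$

Hence $g=g'$.

**Volume.** On $E\cap\{|u|\le\lambda\rho\}$, the map $\Psi$ agrees with a $C^1$ map whose derivative is $I-\kappa H/\lambda$. On the rest of $E$, it agrees with the $C^1$ map $g-\kappa\rho u/|u|$. The derivative of this map is $I-\theta PH$, where

$$\theta=\kappa\rho/|u|\le\kappa/\lambda,\qquad P=I-uu^\top/|u|^2.$$

Because $0\preceq H^{1/2}PH^{1/2}\preceq H\preceq\lambda I$,

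$$\det(I-\theta PH)=\det(I-\theta H^{1/2}PH^{1/2})\ge\det(I-\kappa H/\lambda)>0.$$

**Density.** If $u=0$, then $J=h=0$ and $\Psi(g)=g$. Otherwise, by (14),

$$\log\frac{\varphi(\Psi(g))}{\varphi(g)}=\frac{\kappa t}{|u|}\Big(J-\frac{\kappa t|u|}2\Big)\ge\frac{\kappa t}{|u|}(J-\kappa h).$$

If $t=|u|/\lambda$, the last expression equals $\kappa(J-\kappa h)/\lambda$. If $t=\rho$, then $J-\kappa h\ge(1-\kappa)h\ge(1-\kappa)\rho|u|/2$, so it is at least $\kappa(1-\kappa)\rho^2/2$.

Apply the change-of-variables formula on each of the two pieces of $A$. Their images are disjoint, and adding the results gives (15). □

*Proof of Theorem 3.1.* Take $A=E$ in (15). □

### A.2 Upper and lower deviations

*Proof of Corollary 3.2.* The eigenvalues of $\kappa H/\lambda$ lie in $[0,\kappa]$ on $E$. Therefore

$$\log\det(I-\kappa H/\lambda)\ge-\frac{\kappa T}{\lambda(1-\kappa)},\qquad \log\det(I+\kappa H/\lambda)\ge\frac{\kappa T}{\lambda(1+\kappa)}.$$

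Since $J-\kappa h\ge(1-\kappa)J$, the definition of $U_+$ gives

$$F\ge e^x\quad\text{on }E\cap\{U_+\le\lambda\rho^2/2,\ J>U_+\}.\tag{16}$$

This set has probability at most $e^{-x}$.

For the lower bound, the map $g\mapsto g+\kappa\nabla h(g)/\lambda$ is injective on $E$ by monotonicity of the gradient. Changing variables yields

$$\int_E\det(I+\kappa H/\lambda)\exp\Big\{-\frac{\kappa J}\lambda-\frac{\kappa^2|u|^2}{2\lambda^2}\Big\}d\gamma\le1.$$

On $E\cap\{U_+\le\lambda\rho^2/2,\ J<U_-\}$ we have $h\le J<\lambda\rho^2/2$. Then (14) forces $t=|u|/\lambda$, and hence $|u|^2\le2\lambda J$. The integrand is at least $e^x$ there, so this set also has probability at most $e^{-x}$. □

## B Certificates and sharpness

### B.1 Validity at every error scale

*Proof of Theorem 3.3(a).* Fix $\epsilon>0$ and choose $\kappa=1/4$, $\lambda=\epsilon/(8x)$ and $\rho=4\sqrt x$. If $R_x\le\epsilon$, then $\Lambda_\rho\le\lambda$ and

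$$U_+\le\tfrac29\epsilon+\tfrac23\epsilon<\epsilon=\lambda\rho^2/2.$$

By (15) and (16), every Borel set $A\subset\{R_x\le\epsilon<J\}$ satisfies $\gamma(A)\le e^{-x}\gamma(\Psi(A))$. This proves the second bound in (9).

For $j\in\mathbb Z$, apply the same conclusion with $\epsilon=2^j$ and

$$A_j=\{R_x\le2^j<h\le2^{j+1}\}.$$

These sets cover $\{h>2R_x\}$. By (14), the image of $A_j$ under its own descent map lies in $\{2^{j-1}<h\le2^{j+1}\}$. Each point belongs to at most two of these latter sets. Thus $\sum_j\gamma(A_j)\le2e^{-x}$.

For a Gibbs model, put $\widehat y_i=(a_i-\sum_j\widehat p_ja_j)/\tau$. Jensen's inequality gives $p_i^{G+v}\le\widehat p_ie^{\langle\widehat y_i,v\rangle}$. A covariance is dominated by a second moment about any point, so

$$T(G+v)\le\sum\nolimits_i\widehat p_is_i^2e^{|v|s_i}.$$

For $x\ge1$, this implies $R_x\le\overline R_x$. □

### B.2 Comparison with the true quantile

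Let $\Phi$ be the standard normal distribution function. We use Gaussian concentration in the following form: a $\sigma$-Lipschitz function deviates from its median by more than $\sigma z$, on either given side, with probability at most $1-\Phi(z)$ (Ledoux & Talagrand, 1991, Chapter 1).

*Proof of Theorem 3.3(b).* Suppose $Q_\delta(K)\le\epsilon\le1$, with $\epsilon>0$ and $K\ge46$. A zero quantile is handled by letting $\epsilon\downarrow0$. Let $\|\cdot\|$ be the seminorm with unit ball $\{g:h(g)\le\epsilon,\ h(-g)\le\epsilon\}$, and let $\sigma$ be its Lipschitz constant. Then

$$\mathbb P\{\|G\|>1/K\}\le2\delta\le1/4.\tag{17}$$

Put $z=\Phi^{-1}(1-\delta)\ge1$. The seminorm dominates the absolute value of a linear functional of length $\sigma$, so (17) gives $\sigma z\le1/K$. The bound $\delta\ge e^{-z^2/2}/(2z\sqrt{2\pi})$ gives $x\le4z^2$. The median of $\|G\|$ is at most $1/K$. Hence

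$$\sigma\sqrt x\le2/K,\qquad \mathbb P\{\|G\|>2/K\}\le\delta,\qquad \mathbb E\|G\|^2\le4/K^2.\tag{18}$$

**Curvature in the seminorm.** For $m\ge0$, we have $\sinh m=2\sinh(m/2)\cosh(m/2)\ge me^{m/2}/2$. Equivalently,

$$m^2e^m\le2(\cosh2m-1).\tag{19}$$

If $\|g\|\le1$, then $\sum_ip_i(\cosh\langle y_i,g\rangle-1)\le e^\epsilon-1\le2\epsilon$. Now let $\|g\|,\|w\|\le1/2$. Apply (19) to the larger of $|\langle y_i,g\rangle|$ and $|\langle y_i,w\rangle|$. Since $h\ge0$,

$$w^\top H(g)w\le\sum\nolimits_ip_ie^{\langle y_i,g\rangle}\langle y_i,w\rangle^2\le8\epsilon.$$

By homogeneity, $w^\top H(g)w\le32\epsilon\|w\|^2$ for every $w$, whenever $\|g\|\le1/2$.

On the event $\|G\|\le2/K$, every point within distance $4\sqrt x$ of $G$ has seminorm at most $10/K\le1/2$. Averaging over Gaussian $w$, or maximizing over unit $w$, and using (18) gives

$$\max\{T,\ x\Lambda_{4\sqrt x}\}\le128\epsilon/K^2.$$

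Thus $2R_x\le2048\epsilon/K^2\le\epsilon$.

**The closed form.** Fix $G$ in the same event. For $\|w\|\le1/2$, the two numbers $\log\sum_i\widehat p_ie^{\pm\langle\widehat y_i,w\rangle}$ are nonnegative. Their sum is $h(G+w)+h(G-w)-2h(G)\le2\epsilon$. Consequently,

$$\sum\nolimits_i\widehat p_i(\cosh\langle\widehat y_i,w\rangle-1)\le(e^{2\epsilon}-1)/2\le4\epsilon.$$

Take $w=KG'/2$, with $G'$ an independent standard Gaussian. By (17), $\|w\|\le1/2$ with probability at least $3/4$. For each $i$, $|\langle\widehat y_i,G'\rangle|\ge2s_i/3$ with probability at least $1/2$. Integrating over the first event therefore gives

$$\sum\nolimits_i\widehat p_i(\cosh(Ks_i/3)-1)\le16\epsilon.$$

By (19), $\sum_i\widehat p_is_i^2e^{Ks_i/6}\le1152\epsilon/K^2$. For $K=136\sqrt x$, it follows that $2\overline R_x\le18432x\epsilon/K^2\le\epsilon$. □

### B.3 The binary examples

*Proof of Proposition 3.4.* (a) Here $h(g)=\log\cosh(\sqrt\lambda g)$ on $\mathbb R$. As $\lambda\downarrow0$, the integrand in (5) converges pointwise to $(1-\kappa)e^{\kappa(2-\kappa)g^2/2}$. Its Gaussian integral is one. Fatou's lemma and (5) give the claim.

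(b) Put $z=\Phi^{-1}(1-\delta)$ and choose $Kz<\mu<2z$. Use a uniform reference measure, errors $(Z,0)$ with $Z\sim N(0,1)$, and scores $(\mu,0)$ or $(0,0)$. Let $\tau\downarrow0$.

Under the first model, $h(KZ)\to0$ on $\{\mu+KZ>0\}$. This event has probability greater than $1-\delta$, so $Q_\delta(K)\to0$. The second requirement gives $\mathbb P_\mu\{R\le1\}\ge1-\delta$ for small $\tau$. By the Neyman–Pearson lemma,

$$\mathbb P_0\{R\le1\}\ge\Phi(z-\mu)>\delta.$$

Under the second model, $D(p\|\widehat p)=\log\cosh(Z/(2\tau))\to\infty$. Validity then requires $\mathbb P_0\{R\le1\}\le\delta+o(1)$, a contradiction. □

## C Proofs for estimation and unknown noise

### C.1 Changing the base point of a second difference

For a remainder $h$, write $S_g(w)=h(g+w)+h(g-w)-2h(g)$ and $S=S_0$.

**Lemma C.1** (Second differences)**.** *For all $g,w$,*

$$S(2w)-S(g)\le\tfrac12S_g(4w)\le\tfrac15S(5g)+\tfrac25S(5w).\tag{20}$$

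*If $S(2w)\ge S(2g)$, then $\frac12S_g(4w)\ge\max\{J(g),\,S(g),\,\frac12S(2w)\}$.*

*Interpretation.* At the scale of the noise, second differences at the estimate and at the truth control each other.

*Proof.* For the left inequality, add the two bounds $2h(\pm2w)\le h(g\pm4w)+h(-g)$. For the right, use $h(g\pm4w)\le\frac15h(5g)+\frac45h(\pm5w)$ and $h\ge0$. The last assertion follows from $S(g)\le\frac12S(2g)$ and

$$S(2g)-S(g)\ge h(2g)-h(g)\ge J(g).\qquad\square$$

### C.2 A local lower bound for all estimators

*Proof of Corollary 5.1.* Part (a) follows from (10).

For (b), write the true scores as $r_i+\langle a_i,\Theta\rangle$, where $\Theta\sim N(0,I/16)$. We may reveal $\Theta+G$ to the estimator. Gaussian conditioning gives

$$\Theta=\alpha G_0+4\alpha G_1,\qquad \alpha=1/(4\sqrt{17}),$$

where $G_0,G_1$ are independent standard Gaussians and $G_0$ is a multiple of the observation.

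Direct calculation gives $S_g(w)=-2\log\sum_i(p_i^{g+w}p_i^{g-w})^{1/2}$. For distributions $\mu$ and $\nu$, either KL divergence is at least $-2\log\sum_i\sqrt{\mu_i\nu_i}$. Suppose the estimator succeeds for both signs of $G_1$. Then the unit vector $\sqrt{\widetilde p}$ is within angle $\arccos e^{-\epsilon/2}$ of the square roots of both candidate policies. By the triangle inequality for angles,

$$S_{\alpha G_0}(4\alpha G_1)\le-2\log(2e^{-\epsilon}-1)\le6\epsilon.$$

The failure probability is therefore at least $\frac12\mathbb P\{S_{\alpha G_0}(4\alpha G_1)>6\epsilon\}$. By Lemma C.1 and exchangeability of $G_0,G_1$, this is at least

$$\tfrac14\mathbb P\{S(2\alpha G)>6\epsilon\}\ge\tfrac14\mathbb P\{h(G/50)>\epsilon\}>\delta/4.$$

Here we used $S(2\alpha G)\ge6h(\alpha G/3)$, $\alpha/3\ge1/50$, and $2500n<n_*$. □

### C.3 Reduction to one contrast

Put $m=n/2$.

**Lemma C.2** (Subsample signs)**.** *Under either hypothesis of Theorem 5.2, fix $u$ and put $Z_i=\langle u,Y_i-r\rangle$ for $i\le m$. With probability at least $1-\delta/2$, one of $b$ independent uniform nonempty subsets $N\subset\{1,\dots,m\}$ has $\sum_{i\in N}Z_i\le0$.*

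*Proof.* Encode a uniform subset by independent signs, as $N=\{i:\varepsilon_i=-1\}$. The desired inequality is $\sum_i\varepsilon_iZ_i\ge\sum_iZ_i$.

**Symmetric laws.** The fraction $\vartheta$ of sign vectors satisfying this inequality is a randomization $p$-value, so $\mathbb P\{\vartheta\le s\}\le s$. Removing the empty set lowers the fraction by at most $2^{-m}$. The failure probability is at most

$$\int_0^1\min\{1,1-s+2^{-m}\}^b\,ds\le2^{-m}+\frac1{b+1}\le\frac\delta2.$$

**Third moments.** The case $Z_1=0$ is trivial, so normalize $\mathbb EZ_1^2=1$. Put $L=\log(8/\delta)\ge4$ and $M=\eta\sqrt{m/L}$. We choose a small universal $\eta$, and then $C$ large. Define $\zeta_i=\max(Z_i,-M)\mathbf 1\{Z_i\le M\}$. Then

$$\mathbb P\{Z_i>M\}\le\beta/M^3,\qquad \mathbb E\zeta_i\le\beta/M^2,\qquad 1-\beta/M\le\mathbb E\zeta_i^2\le1,\qquad \mathbb E\zeta_i^4\le M^2.$$

Each of the following holds with probability at least $1-e^{-L}$:

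- At most $L/10$ indices have $Z_i>M$. This is Chernoff's bound, since the mean count is at most $L/(\eta^3\sqrt{C/2})$.
- $\sum_i\zeta_i\le m\beta/M^2+\sqrt{2mL}+ML\le1.02\sqrt{2mL}$, by Bernstein's inequality.
- $\sum_i\zeta_i^2\ge m(1-\beta/M)-M\sqrt{2mL}\ge0.96m$, by the sub-Gaussian lower tail for sums of nonnegative variables.

Condition on data satisfying all three. Put $c_i=\zeta_i/|\zeta|$, $X=\sum_i\varepsilon_ic_i$ and $\theta=1.1\sqrt{2L}$. Then $\sum_ic_i\le1.05\sqrt{2L}$ and $\theta\max_i|c_i|\le4\eta$.

Tilt the law of the signs by $e^{\theta X}$. For small $\eta$, the tilted mean $\mu=\sum_ic_i\tanh(\theta c_i)$ exceeds $\sum_ic_i$, and the tilted variance lies in $[1-16\eta^2,1]$. By the Berry–Esseen theorem, $\{\mu\le X\le\mu+1\}$ has tilted probability at least $1/3$. Since $s\tanh s-\log\cosh s\le s^2/2$, its original probability is at least $\frac13e^{-\theta^2/2-\theta}$. On this event $\sum_{i\in N}\zeta_i<0$, so in particular $N$ is nonempty.

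Independently, $N$ avoids all indices with $Z_i>M$ with probability at least $2^{-L/10}$. In that case $Z_i\le\zeta_i$ on $N$. Each subset therefore succeeds with probability at least $e^{-2.1L}/3$. Since $b\ge e^{3L}$, all $b$ subsets fail with probability at most $e^{-L}$. The total failure probability is at most $4e^{-L}=\delta/2$. □

### C.4 Validity and size of the subsampling certificate

We use two standard facts for independent symmetric vectors $X_i$, their sum $W$, and a seminorm (Ledoux & Talagrand, 1991, Propositions 2.3 and 6.7). By Lévy's inequalities, the maximum partial-sum norm and the maximum summand norm each exceed $s$ with probability at most $2\mathbb P\{\|W\|>s\}$. If all $\|X_i\|\le s$, the Hoffmann-Jørgensen inequality gives $\mathbb P\{\|W\|>3s\}\le4\mathbb P\{\|W\|>s\}^2$.

*Proof of Theorem 5.2.* **Validity.** For a half $I$, put $\xi_I=\overline Y_I-r$. Let $u$ be a subgradient of $S(2\,\cdot)$ at $\xi_I$; it is independent of the other half. Since $w=\xi_I-(\overline Y_N-r)$,

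$$S(2w)\ge S(2\xi_I)-\langle u,\overline Y_N-r\rangle.$$

Apply Lemma C.2 conditionally on each half in turn. With probability at least $1-\delta$,

$$\max_wS(2w)\ge\max_IS(2\xi_I)\ge S(2\xi).$$

Because $\widetilde R=\max_w\frac12S_\xi(4w)$, Lemma C.1 gives the first bound in (13).

**Size.** Fix $Q'>\widetilde Q$ and put $\omega=\delta/C$. Let $\|\cdot\|$ have unit ball $\{z:S(Cz)\le Q'\}$, so that $\mathbb P\{\|\xi\|>1\}\le\omega$. With an independent copy of the data, set $X_i=Y_i-Y_i'$. Then $\mathbb P\{\|\sum_{i\le n}X_i\|>2n\}\le2\omega$.

Lévy's inequality and independence imply $n\mathbb P\{\|X_1\|>2n\}\le8\omega$. By Fubini's theorem, the same bound holds for $Y_1-y_0$ for some fixed $y_0$. With $s=4n$, the event

$$\Omega=\{\max_{i,j}\|Y_i-Y_j\|\le s\}$$

therefore has probability at least $1-8\omega$.

For $l\le n$, put $W_l=\sum_{i\le l}X_i\mathbf 1\{\|X_i\|\le s\}$. Flipping the signs of the discarded terms preserves the law of the untruncated sum. Together with Lévy's inequality, this gives $\mathbb P\{\|W_l\|>s\}\le8\omega$. Iterating the Hoffmann-Jørgensen inequality gives $4\mathbb P\{\|W_l\|>3^js\}\le(32\omega)^{2^j}$. Hence

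$$\mathbb E(\|W_l\|-9s)_+\le C_0s\omega^4$$

for a universal $C_0$.

Condition on a subset $N$ of size $l$. Then $lw$ is the average of $\sum_{i\in N}(Y_{\iota(i)}-Y_i)$ over all injections $\iota:N\to I$. On $\Omega$, each such sum equals its termwise truncation, which has the law of $W_l$. Jensen's and Markov's inequalities give

$$\mathbb P(\Omega\cap\{l\|w\|>10s\})\le C_0\omega^4.$$

Also $\mathbb P\{|N|<n/8\}\le e^{-n/16}$, by Hoeffding's inequality. Thus $\|\xi\|\le1$ and all $\|w\|\le320$, except with probability

$$9\omega+2b\big(C_0\omega^4+e^{-n/16}\big).$$

This is at most $\delta$ for sufficiently large $C$. If also $C\ge1600$, the right side of (20) gives $\widetilde R\le Q'$ on that event. Letting $Q'\downarrow\widetilde Q$ completes the proof. □
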